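\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\title{A Critical Phase with Every Dynamical Exponent\\ in Non-reciprocal Hopfield Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We consider Hopfield networks of $N$ spins that store one Hebbian memory of weight $\lambda$ and finitely many non-reciprocally coupled patterns, with no cross terms between the two. For a suitable number of patterns and an open set of non-reciprocal couplings, we prove that the Hebbian memory has lifetime $N^{\zeta(\lambda)+o(1)}$ on a whole interval of weights. Across this interval the dynamical exponent $\zeta$ increases analytically from $0$ to $\infty$. It is given exactly by the topological pressure of a hyperbolic chaotic attractor of the mean-field equations. In this phase an opposing field $F=N^{-f}$, $0<f\le 1/2$, reverses the memory in a time $F^{-2\zeta+o(1)}$, and for balanced patterns the autocorrelation function decays on the scale $N^{\zeta+o(1)}$. For almost every reciprocal coupling, power-law lifetimes do not occur.

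\vspace{10pt}
\noindent\rule{\textwidth}{1pt}
\tableofcontents
\noindent\rule{\textwidth}{1pt}

\section{Introduction}

A Hopfield network \cite{hopfield} stores binary patterns in the couplings of $N$ spins and recalls them through its own dynamics. With finitely many patterns and symmetric couplings, it is governed by a free energy \cite{ags}. A memory is then typically either lost quickly or kept for a time exponential in $N$. Power laws require tuning, as for the time scale $N^{1/2}$ at the Curie--Weiss critical point \cite{llp}.

Non-reciprocal couplings remove the free energy and allow time-dependent phases \cite{coolen,fruchart}. Xue, Maghrebi, Mias and Piermarocchi \cite{xue} studied the finite-size fluctuations of such a network with two memories. By scaling arguments and simulations, they found correlation times $N^\zeta$ with $\zeta=1/2$ on a Hopf line and $\zeta=1/3$ on a fold line. The response times to a field $F$ on these lines are $|F|^{-2/3}$ and $|F|^{-1/2}$, and between the lines there is ordinary phase diffusion on the scale $N$. Their motivation was that biological networks appear to be both robust and sensitive, and to be critical over extended parameter regions \cite{mora}. This raises two questions. Which exponents can non-reciprocity produce? Can the retention of a memory be critical without tuning to a bifurcation?

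Here, we answer both questions for couplings of the form
\begin{equation}\label{eq:J}
J_{ij}=\frac{\lambda}{N}\,\xi_i^0\xi_j^0+\frac1N\sum_{\mu,\nu=1}^p A_{\mu\nu}\,\xi_i^\mu\xi_j^\nu ,\qquad \lambda>0 .
\end{equation}
The first term stores a static memory $\xi^0$. The second stores a dynamical program, and for $p=2$ it includes the model of Ref.~\cite{xue}. We construct $p$ and an open set of matrices $A$ for which the critical point of $\xi^0$ opens into an interval $\lambda_1<\lambda<\lambda_2$. In this interval the memory lives for a time $N^{\zeta(\lambda)+o(1)}$, and \emph{every positive real number occurs exactly once as $\zeta(\lambda)$}. The response time to a polynomially small field $F\ge N^{-1/2}$ is $F^{-2\zeta+o(1)}$. The patterns may be independent and uniformly random. We also prove that power-law lifetimes are absent for almost every $(A,\lambda)$ with $A$ symmetric.

In these networks the program is chaotic, and it modulates the gain of the spins. On average the gain is high enough to sustain $\xi^0$. With polynomially small probability, however, the program follows an orbit of low gain for a time of order $\log N$. The overlap with $\xi^0$ then falls to the thermal level $N^{-1/2}$, where its sign is lost.

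This mechanism has well-known relatives. Fluctuating environments produce power-law lifetimes with varying exponents \cite{leigh}, a regime called a temporal Griffiths phase \cite{vazquez}. The closest rigorous result we know is that of Prodhomme and Strickler \cite{ps}, for epidemic models whose rates are switched by a Markov jump process. Chaotic modulation near an invariant subspace is known as on-off intermittency \cite{platt,ott}. In that setting, power-law switching times have been observed and explained by random-walk models \cite{zhang}, and Keller \cite{keller} related deterministic scaling exponents to the zero of a pressure function. Polynomially rare transitions have also been proved for planar diffusions near heteroclinic networks \cite{bakhtin}. For neural networks, Aguilera and De Martino \cite{aguilera} studied block couplings like Eq.~\eqref{eq:J} and found chaotic retrieval numerically, and Ref.~\cite{mcclain} obtains a critical phase with a fixed exponent by gain normalization.

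Our network has no external environment. Its modulation is deterministic at $N=\infty$, and the memory acts back on it. We must therefore derive probabilities of arbitrarily high polynomial order from single spin flips, on time scales where the mean-field approximation has already failed. We must also produce the required chaos with bilinear couplings of unbiased patterns. The proof borrows the method of standard pairs \cite{dolgopyat} and the use of negative moments as Lyapunov functions \cite{baxendale,ps}.

In Sect.~\ref{sec:model} we state the results and construct the networks. In Sect.~\ref{sec:crit} we analyze the mean-field dynamics with Gaussian noise. In Sect.~\ref{sec:me} we derive this noisy dynamics from the master equation, with a small relative error. Sect.~\ref{sec:glauber} completes the proofs, and Sect.~\ref{sec:concl} concludes.

\section{Chaotic Hopfield networks}\label{sec:model}

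Spin $\sigma_i=\pm1$ flips at the Glauber rate
\[
\tfrac12(1-\sigma_i\tanh h_i),\qquad h_i=\sum_{j\ne i}J_{ij}\sigma_j-F\xi_i^0 .
\]
The inverse temperature is absorbed in the couplings, and $F=0$ unless stated otherwise. The overlap with the static memory, its lifetime and its autocorrelation are
\[
M(t)=\frac1N\sum_i\xi_i^0\sigma_i(t),\qquad T_N=\inf\{t:M(t)\le0\},\qquad C_N(t,s)=\E[M(t)M(t+s)] .
\]
We write $T_N=N^{\zeta+o(1)}$ if $\log T_N/\log N\to\zeta$ in probability. The letters $c,C$ denote positive constants independent of $N$.

The spins split into $K=2^{p+1}$ subnetworks, labeled by their pattern entries $k=(\xi^0,\xi)\in\{\pm1\}\times\{\pm1\}^p$. We always assume that the sizes of the subnetworks satisfy
\begin{equation}\label{eq:patterns}
|N_k-N/K|\le C_0\sqrt N
\end{equation}
for some fixed $C_0$. Independent uniform patterns satisfy this with probability arbitrarily close to one when $C_0$ is large, so our limits in probability hold for them too. We call the patterns \emph{balanced} if also $N_{(+,\xi)}=N_{(-,\xi)}$ for all $\xi$. This is the analogue of the choice $N_S=N_D$ in Ref.~\cite{xue}.

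\subsection{Mean field equations}

The vector $Z_t\in[-1,1]^K$ of mean spins in the subnetworks is a Markov chain. Let $\langle\cdot\rangle$ be the uniform average over $k$, and put $m=\langle\xi z\rangle\in\R^p$ and $y=\langle\xi^0z\rangle$. Then $M(t)=y(Z_t)+O(N^{-1/2})$. The limiting flow $\varphi^t$ is given by
\begin{equation}\label{eq:z}
\dot z_k=-z_k+\tanh h_k,\qquad h_k=\lambda\xi^0y+\xi\cdot Am .
\end{equation}
It induces the closed system
\begin{equation}\label{eq:mf}
\dot m=-m+\langle\xi\tanh h\rangle,\qquad \dot y=-y+\langle\xi^0\tanh h\rangle=:y\,a(m,y).
\end{equation}
This system is symmetric under $m\to-m$ and under $y\to-y$. The function $a$ is smooth, and
\[
a(m,0)=\lambda g(m)-1,\qquad g(m)=\langle\sech^2(\xi\cdot Am)\rangle .
\]
We call $g$ the \emph{gain}. The hyperplane $y=0$ is invariant, and the flow on it does not depend on $\lambda$.

Suppose that this flow has a hyperbolic attractor $\Lambda$. By this we mean a transitive, uniformly hyperbolic attracting set without fixed points \cite{fh}. Suppose also that the unstable bundle is one-dimensional, and that $g$ has different averages on two periodic orbits in $\Lambda$. Define the pressure
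\begin{equation}\label{eq:Pi}
\Pi(\theta)=\sup_\nu\Big\{\mathrm{h}(\nu)-\chi(\nu)-\theta\int g\,d\nu\Big\},
\end{equation}
where $\nu$ ranges over the invariant probability measures on $\Lambda$, $\mathrm h$ is the entropy and $\chi(\nu)$ is the mean unstable Lyapunov exponent. The function $\Pi$ is convex and analytic, with $\Pi(0)=0$ and $\Pi'(0)=-\int g\,d\nu_{\rm SRB}$, where $\nu_{\rm SRB}$ is the Sinai--Ruelle--Bowen measure \cite{br,pp}. Its slopes at $\pm\infty$ differ, so it is strictly convex. Set
\[
\frac1{\lambda_1}=\int g\,d\nu_{\rm SRB},\qquad \frac1{\lambda_2}=\min_\nu\int g\,d\nu .
\]
On $(0,\infty)$ the function $-\Pi(\theta)/\theta$ has negative derivative and decreases from $1/\lambda_1$ to $1/\lambda_2$. Since $g>0$, the parametric formula
\begin{equation}\label{eq:zeta}
\boxed{\ \lambda=-\frac{\theta}{\Pi(\theta)},\qquad \zeta=-\frac{\Pi(\theta)}2,\qquad 0<\theta<\infty\ }
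\end{equation}
defines an increasing analytic bijection $\zeta:(\lambda_1,\lambda_2)\to(0,\infty)$. We put $\zeta=0$ for $\lambda\le\lambda_1$ and $\zeta=\infty$ for $\lambda\ge\lambda_2$. The function $P(q)=q+\Pi(\lambda q)$ then satisfies
\begin{equation}\label{eq:signs}
P(q)<0\ \text{ for }0<q<2\zeta,\qquad P(q)>0\ \text{ for }q>2\zeta,\qquad P(-1)>0\ \text{ if }\lambda>\lambda_1 .
\end{equation}

\subsection{Phase diagram}

\begin{theorem}\label{thm:main}
There are an integer $p$, a nonempty open set $\mathcal A\subset\R^{p\times p}$ and a number $\lambda_*$ with the following property. For every $A\in\mathcal A$ there is an attractor $\Lambda$ as above, with $1<\lambda_1<\lambda_2<\lambda_*$. For $1<\lambda\le\lambda_*$ and patterns satisfying Eq.~\eqref{eq:patterns}, the network started at $\sigma=\xi^0$ behaves as follows.
\begin{enumerate}
\item[(a)] \emph{Lifetime.} In probability, $\log T_N/\log N\to\zeta(\lambda)\in[0,\infty]$. If $\lambda>\lambda_2$, then $\Pp(T_N\ge e^{cN})\to1$.
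\item[(b)] \emph{Response.} Let $\lambda_1<\lambda<\lambda_2$. If a field $F=N^{-f}$ with $0<f\le1/2$ is switched on at a time of order $(\log N)^3$, then $T_N=F^{-2\zeta+o(1)}$.
\item[(c)] \emph{Autocorrelation.} Let $\lambda_1<\lambda<\lambda_2$ and $0<\delta<\zeta$. There is $c>0$ such that, for large $N$ and $N^\delta\le t\le e^{cN}$,
\[
C_N(t,s)\ge c\qquad\text{for }0\le s\le N^{\zeta-\delta}.
\]
If the patterns are balanced, then $C_N(t,s)\to0$ uniformly in these $t$ and in $s\ge N^{\zeta+\delta}$.
\end{enumerate}
\end{theorem}

We deduce this from a general criterion. Let $\Omega$ be a compact attracting set of Eq.~\eqref{eq:mf}, and consider three hypotheses.
\begin{enumerate}
\item[(H1)] The set $\Lambda=\Omega\cap\{y=0\}$ is a hyperbolic attractor of the flow on $\{y=0\}$. Its unstable bundle is one-dimensional, and $g$ has different averages on two of its periodic orbits.
\item[(H2)] Over $\Omega$ there is a continuous invariant splitting $E^u\oplus E^{cs}$ with $\dim E^u=1$, and there is $\chi>0$, such that for $t\ge0$
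\[
\|D\varphi^t|_{E^u}\|\ge ce^{\chi t},\qquad \|D\varphi^t|_{E^{cs}}\|\le Ce^{-ct}\|D\varphi^t|_{E^u}\|,\qquad \max_\Omega|a|<\min(\chi,1).
\]
\item[(H3)] If $\lambda<\lambda_2$, every arc in $\Omega$ tangent to $E^u$ contains a point with $\inf_{t\ge0}|y(t)|=0$.
\end{enumerate}
Hypothesis (H2) says that the chaos is faster than the memory. Hypothesis (H3) says that the feedback of the memory on the chaos does not keep $y$ away from zero.

\begin{theorem}\label{thm:general}
Let $p$, $A$ and $\lambda$ be such that (H1)--(H3) hold, and assume Eq.~\eqref{eq:patterns}. Then (a)--(c) hold, uniformly over initial states whose $(m,y)$ lies in a compact subset of the basin of $\Omega$ on which $y>0$.
\end{theorem}

Non-reciprocity is necessary for such a phase.

\begin{theorem}\label{thm:recip}
Fix $p$ and assume Eq.~\eqref{eq:patterns}. For Lebesgue almost every $(A,\lambda)$ with $A$ symmetric, there is $c>0$ such that $\Pp(N^\delta<T_N<e^{cN})\to0$ for every $\delta>0$, uniformly in the initial state.
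\end{theorem}

\subsection{Construction of the networks}

Low-rank networks with freely chosen connectivity statistics can approximate general vector fields \cite{beiran}. We need a version for unbiased binary patterns that also controls the feedback of $y$.

\begin{proposition}\label{prop:exist}
There are $p$, a nonempty open set $\mathcal A$ and $\lambda_*$ such that, for $A\in\mathcal A$ and $1<\lambda\le\lambda_*$, Eq.~\eqref{eq:mf} has an attracting set $\Omega$ satisfying (H1)--(H3). The set $\Lambda$ does not depend on $\lambda$, and $1<\lambda_1<\lambda_2<\lambda_*$. Moreover, the orbit of $(m,y)=(0,1)$ converges to a hyperbolic saddle with $y>0$. Its unstable manifold is one-dimensional, and its two branches lie in the basins of $\Omega$ and of the image of $\Omega$ under $m\to-m$.
\end{proposition}

\begin{proof}
\emph{Step 1: a model flow.} Embed the suspension of the Plykin attractor \cite{plykin} in the half-space $u_1>0$ of $\R^3$. This gives a hyperbolic attractor $\Lambda_0$ in a compact region $U_0$ on whose boundary the vector field points strictly inward. After a diffeomorphism supported near one periodic point, $|u|^2$ has different averages on two periodic orbits. Extend the field to an odd field that equals $(u_1,-u_2,-u_3)$ near the origin, with one unstable branch entering the interior of $U_0$. All these properties are stable under $C^1$-small odd perturbations. We may therefore take the field to be an odd polynomial $V$, of degree $d$. Write $u+V(u)=\sum_\beta c_\beta u^\beta$, with $c_\beta\in\R^3$ and multi-indices of odd length $|\beta|\le d$.

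\emph{Step 2: the couplings.} Let $R$ be a $p\times3$ matrix with rows $R_\mu$. For $\kappa\in\R^3$ put $G_j(\kappa)=\langle\xi(\xi\cdot R\kappa)^j\rangle/j!$. For small $\kappa$,
\[
G(\kappa,y):=\langle\xi\tanh(\xi\cdot R\kappa+\lambda\xi^0y)\rangle=\sum_{j\ \rm odd}\tanh^{(j)}(\lambda y)\,G_j(\kappa).
\]
The $\mu$-th component of $\sum_jG_j=\langle\xi e^{\xi\cdot R\kappa}\rangle$ is $\tanh(R_\mu\cdot\kappa)\prod_\nu\cosh(R_\nu\cdot\kappa)$.

All odd Taylor coefficients of $\tanh$ are nonzero, and powers of linear forms span the homogeneous polynomials. We can thus choose finitely many $R_\mu$ so that the Taylor polynomials of order $d$ of $\tanh(R_\mu\cdot\kappa)$ span the odd polynomials of degree at most $d$. Multiplication by $\prod_\nu\cosh(R_\nu\cdot\kappa)$ is invertible on these Taylor polynomials. A linear change of $\kappa$ gives $R^\top R=I$. Hence there are linearly independent $l_\beta\in\R^p$ such that, for $j\le d$, the polynomial $l_\beta\cdot G_j$ equals $\kappa^\beta/\tanh^{(j)}(0)$ if $j=|\beta|$ and vanishes otherwise. It follows that
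\begin{equation}\label{eq:monomial}
l_\beta\cdot G(\kappa,y)=\kappa^\beta\,\frac{\tanh^{(|\beta|)}(\lambda y)}{\tanh^{(|\beta|)}(0)}+O(|\kappa|^{d+2}),
\end{equation}
with an analytic remainder that is even in $y$. In particular, no terms of lower degree appear when $y\neq0$.

For small $\alpha>0$ set
\[
B=\sum_\beta\alpha^{1-|\beta|}c_\beta l_\beta^\top,\qquad A=RB,\qquad \lambda=1+\alpha^2b,\qquad 0<b\le b_*:=1+\max_{U_0}|u|^2 .
\]
The matrix $B$ has rank three. Otherwise all $c_\beta$, and hence $\Lambda_0$, would lie in a plane. Put $u=Bm/\alpha$ and $v=y/\alpha$. Complete $u$ to linear coordinates $x=(u,e)$ on $\R^p$, with $e=B'm$ and $\|B'\|\le\alpha^2$. Since $Am=\alpha Ru$, Eq.~\eqref{eq:monomial} gives
\begin{equation}\label{eq:scaled}
\dot u=V(u)+O(\alpha^2),\qquad \dot e=-e+O(\alpha^2),\qquad a=\alpha^2\big(b-|u|^2-\tfrac13v^2\big)+O(\alpha^4),
\end{equation}
in $C^2$ on any fixed compact set of $(u,e,v)$. On such a set we also have $g=1-\alpha^2|u|^2+O(\alpha^4)$ and
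\begin{equation}\label{eq:feedback}
|\dot x(x,y)-\dot x(x,0)|\le Cy^2,\qquad a(x,y)\le a(x,0)-\tfrac14y^2,\qquad \|a(\cdot,0)\|_{C^1}\le C\alpha^2,
\end{equation}
with $C$ independent of $\alpha$. For each $\alpha$, these estimates hold in the same coordinates for all $A$ in a neighborhood $\mathcal A$ of $RB$. We use nothing else about $A$, and we set $\lambda_*=1+\alpha^2b_*$.

\emph{Step 3: (H1), (H2) and the saddle.} For small $\alpha$, the region $U_0\times\{|e|\le1\}\times\{v^2\le4b_*\}$ is trapping. Let $\Omega$ be its maximal invariant set. As $\alpha\to0$ the field converges to $(V(u),-e,0)$. Structural stability and the expansion of $g$ give (H1) and $1<\lambda_1<\lambda_2<\lambda_*$. For the limit flow, the unstable direction of $\Lambda_0$ dominates all other directions. Cone conditions are open and $a=O(\alpha^2)$, so (H2) holds.

On the invariant line $m=0$ we have $\dot y=-y+\tanh\lambda y$. This equation has a unique positive fixed point, which is linearly stable and has $v^2<4b_*$. By Eq.~\eqref{eq:scaled} it is a hyperbolic saddle of the full system, whose unstable manifold follows that of $V$. This proves the last assertions of the proposition.

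\emph{Step 4: (H3).} Let $\lambda<\lambda_2$. Periodic measures are dense among invariant measures \cite{sigmund}, so $a(\cdot,0)$ has negative average on some periodic orbit $\bar x(t)$ in $\Lambda$. None of the constants below depends on this orbit or on $\alpha$.

Choose $t_1$ so that $D\varphi^{t_1}$ expands the unstable bundle of $\Lambda$ by at least $4$ and contracts its stable bundle by at least $4$. Let $\Sigma_n$ be the hyperplane through $\bar x(nt_1)$ spanned by these bundles, with coordinates $(x^u,x^s)$, and put $\varrho=\max(|x^u|,|x^s|)$. By Eq.~\eqref{eq:feedback}, the passage from $\Sigma_n$ to $\Sigma_{n+1}$ acts on $(x^u,x^s)$ as $D\varphi^{t_1}$, up to an error $C(\varrho^2+y^2)$. It changes $y^2$ by at most a factor $2$, and
\begin{equation}\label{eq:logy}
\log\Big|\frac{y_{n+1}}{y_n}\Big|\le\int_{nt_1}^{(n+1)t_1}a(\bar x(t),0)\,dt+C\alpha^2(\varrho+y_n^2)-\frac{t_1}8y_n^2 .
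\end{equation}

Define boxes $\mathcal B_n=\{\varrho\le d_n\}$ with $d_n=r_02^{-n}+C_*y^2$. Along an orbit, $d_n/2\le d_{n+1}\le2d_n$. Choose $r_0$ small, $C_*$ large and then $\alpha$ small, so that the error is at most $d_n/8$ in $\mathcal B_n$. The image of $\mathcal B_n$ then has $|x^s|<d_{n+1}$. Its faces $x^u=\pm d_n$ are sent to opposite sides of $\mathcal B_{n+1}$, with $|x^u|\ge3d_n>d_{n+1}$. Thus every path in $\mathcal B_n$ that joins these faces has a subpath whose image does the same in $\mathcal B_{n+1}$.

For the limit flow, transitivity implies that every unstable arc of a fixed length is carried in bounded time to a curve that, after sliding along flow lines, crosses $\mathcal B_0$ in this way. This holds for every base point in $\Lambda_0$, and by compactness it persists for small $\alpha$. Every arc in $\Omega$ tangent to $E^u$ eventually reaches that length. By nested subpaths, it contains a point whose orbit passes through all the $\mathcal B_n$. If $y\neq0$ on this orbit, summing Eq.~\eqref{eq:logy} gives
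\[
\log\Big|\frac{y_n}{y_0}\Big|\le\int_0^{nt_1}a(\bar x(t),0)\,dt+2C\alpha^2r_0+\Big(C\alpha^2(C_*+1)-\frac{t_1}8\Big)\sum_{j<n}y_j^2 .
\]
For small $\alpha$ the last coefficient is negative, so $y_n\to0$.
\end{proof}

\section{Critical Dynamics}\label{sec:crit}

In this section we assume (H1)--(H3) and work with the full flow of Eq.~\eqref{eq:z}. The linear coordinates of $z$ other than $(m,y)$ decay at rate one, with a forcing that depends only on $(m,y)$. Thus $\Omega$ lifts to an attracting set in the open cube, given by $z_k=\int_{-\infty}^0e^t\tanh h_k(t)\,dt$. The new directions are stable, so (H1)--(H3) hold for the lift, which we again call $\Omega$. We also use the vector $w_\xi=(z_{(+,\xi)}-z_{(-,\xi)})/2$. It satisfies $|y|\le|w|$ and $\dot w=-w+O(|y|)$.

Decrease $\chi$ slightly, and fix $\bar a$ with $\max_\Omega|a|<\bar a<\min(\chi,1)$. Choose a large time step $\tau$ with $4e^{\bar a\tau}\le\min(e^{\chi\tau},e^\tau)$, and put $\Phi=\varphi^\tau$. Then choose a small compact neighborhood $U$ of $\Omega$ with $\varphi^t(U)\subset\operatorname{int}U$ for $t>0$. We can arrange that $|a|<\bar a$ on $U$. We can also arrange that $U$ carries a continuous field of cones around $E^u$, which $D\Phi$ maps strictly into itself and expands by more than $e^{\chi\tau}$. With $\psi=\int_0^\tau a\circ\varphi^t\,dt$,
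\begin{equation}\label{eq:yw}
y(\Phi z)=e^{\psi(z)}y(z),\qquad |w(\Phi z)|\le e^{-\tau}|w(z)|+C|y(z)| .
\end{equation}

\subsection{Noise and unstable curves}

We use the scales
\[
\eps=N^{-1/2},\qquad \ell=\log N,\qquad \eta=\max(\eps,F),\qquad \rho=\eta\ell^2,\qquad L=\lceil\ell^2\rceil,
\]
where $F=0$ or $F=N^{-f}$. The symbol $O(N^{-\infty})$ denotes a quantity smaller than every power of $N$.

Let $\varphi_N^t$ be the mean-field flow with the actual proportions $N_k/N$ and the field $F$, and let $\Phi_N=\varphi_N^\tau$. Consider the chain
\begin{equation}\label{eq:Y}
Y_{n+1}=\Psi_n(Y_n),\qquad \Psi_n(z)=\Phi_N(z)+\eps S_N(z)\omega_n,\qquad Y_0\in U,
\end{equation}
with independent standard Gaussian vectors $\omega_n$. The matrices $S_N$ are specified in Sect.~\ref{sec:me}. They are bounded in $C^2$ and have bounded inverses, and $y(S_N(z)\omega)$ is a positive multiple of the first component of $\omega$. We run this chain for at most $3L$ steps. At a cost $O(N^{-\infty})$ we condition on $|\omega_n|\le\ell$ for $n\ge1$. Then
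\begin{equation}\label{eq:close}
\|\Psi_n-\Phi\|_{C^2(U)}\le C\eta(1+|\omega_n|)=o(\rho).
\end{equation}

The first step creates a curve. Fix a direction at the center of the cone at $\Phi(Y_0)$. Let $\omega'$ be the component of $\omega_0$ that moves $Y_1$ in this direction. Reveal the orthogonal components of $\omega_0$ and the grid interval of length $\ell^{-2}$ that contains $\omega'$, discarding values larger than $\ell$. Then $Y_1$ lies on a segment $D_1$ of length comparable to $\eps/\ell^2$. Its density is uniform up to a factor $1+O(1/\ell)$. We replace it by the uniform density, which changes probabilities by a factor $1+o(1)$.

Given $D_n$, reveal $\omega_n$ and form $\Psi_n(D_n)$. If this curve is longer than $2r$, for a small constant $r$, cut it into pieces with lengths in $[r,2r]$. Let $D_{n+1}$ be the piece containing $Y_{n+1}$, equipped with the conditional law of $Y_{n+1}$. This defines a Markov chain of curves with densities, all tangent to the cones.

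These curves have bounded geometry, by the usual estimates \cite{dolgopyat}. If a curve has unit tangent $\mathbf t$, normal $\mathbf n$ and curvature $\varkappa$, its image has curvature at most
\[
C+\varkappa\,|D\Psi\mathbf t\wedge D\Psi\mathbf n|\big/|D\Psi\mathbf t|^3\le C+\varkappa/2,
\]
where we used domination and took $\tau$ large. Likewise, the Lipschitz constant of the log-density is at least halved and then increased by at most $C(1+\varkappa)$. Both quantities therefore stay bounded. From a step
\[
n_1=(1+o(1))\frac{\log(1/\eps)}{\chi\tau}
\]
onward, all lengths lie in $[r,2r]$. Each piece of $\Psi_n(D_n)$ then has conditional probability at least $c$.

Next let $W=|y|+\rho$. By Eqs.~\eqref{eq:yw} and \eqref{eq:close}, $W(\Psi_nz)\ge\frac12\min(1,e^{\psi(z)})W(z)$. Let $s$ denote arclength. By the choice of $\tau$, each of the quantities $\max_{D_n}|dy/ds|/W$ and $\max_{D_n}|w|/W$ obeys a recursion $x_{n+1}\le x_n/2+C$. Both start below $C/\min_{D_1}W$. Hence there is $n_2=O(\ell)$, with $n_2\ge n_1$, such that
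\begin{equation}\label{eq:flat}
|dy/ds|\le CW,\qquad |w|\le CW\qquad\text{on }D_n,\quad n\ge n_2 .
\end{equation}
If $|y(Y_0)|\ge c$, we can take $n_2=n_1$. The constant in Eq.~\eqref{eq:flat} does not depend on $r$, so we choose $r$ such that $W$ varies by at most a factor $2$ on these curves. Define the \emph{height}
\[
H_n=\min_{D_n}W .
\]
For $n\ge n_2$ the ratio $H_{n+1}/H_n$ is bounded above and below.

We will use the following compactness property. As $N\to\infty$, any sequence of curves $D_n$ with $n\ge n_1$ has a subsequence converging in $C^1$. For every $j$, the limit is the $\Phi^j$-image of a curve in $U$ tangent to the cones. It is therefore an arc in $\Omega$ tangent to $E^u$. If the heights tend to zero, it is an arc of a strong unstable manifold of $\Lambda$.

\subsection{Growth of negative moments}

For strong unstable arcs $D\subset\Lambda$ with length in $[r,2r]$, and for real $q$,
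\begin{equation}\label{eq:pressure}
\lim_{t\to\infty}\frac1t\log\int_D\exp\Big(-q\int_0^ta\circ\varphi^{t'}dt'\Big)ds=P(q),\qquad\text{uniformly in }D .
\end{equation}
This description of pressure is standard; see \cite[Prop.~6.5]{parmenter} for mixing flows. We recall why transitivity suffices. Cut $\varphi^t(D)$ into arcs of a small fixed length. By bounded distortion, the integral is comparable to the sum of $e^{-q\int a}/\|D\varphi^t|_{E^u}\|$ over the preimages of their midpoints. These points are separated over time $t$, so the definition of pressure by separated sets gives the upper bound. Conversely, by transitivity $D$ meets the local stable manifold of any given point of $\Lambda$ after a bounded time. Every orbit segment is thus followed by a point of $D$ after a bounded delay. Each small arc accounts for boundedly many points of a separated set, which gives the lower bound.

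Write $\psi_j$ for the sum of $\psi$ over $j$ consecutive steps of Eq.~\eqref{eq:Y}.

\begin{lemma}\label{lem:drift}
Let $P(q)\ne0$. There are $n_0$ and $y_0>0$ such that the following holds for large $N$, for $n\ge n_2$ with $H_n\le y_0$, and for all values of the noise.
\begin{enumerate}
\item[(i)] If $q>0$ and $H_n\ge\rho\ell$, the conditional expectation of $(H_{n+n_0}/H_n)^{-q}$ is at most $1/2$ when $P(q)<0$, and at least $2$ when $P(q)>0$.
\item[(ii)] If $P(q)>0$, there is a possible piece $D_{n+n_0}$ on whose entire preimage $\psi_{n_0}\le-1$ if $q>0$, and $\psi_{n_0}\ge1$ if $q<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:pressure}, we can choose $n_0$ so that the mean of $e^{-q\psi_{n_0}}$ on every unstable arc of $\Lambda$ is as small as we like if $P(q)<0$, and as large as we like if $P(q)>0$. By the compactness property and Eq.~\eqref{eq:close}, the same holds on $D_n$ when $y_0$ is small and $N$ is large. If $H_n\ge\rho\ell$, then in $n_0$ steps $W$ is multiplied by $(1+o(1))e^{\psi_{n_0}}$. This proves (i). For (ii), the quantity $-q\psi_{n_0}$ is large at some point of $D_n$. By backward contraction, its oscillation on the preimage of a piece is bounded independently of $n_0$.
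\end{proof}

Define the \emph{noise layer} $\mathcal L=\{|y|\le\rho\ell^2\}$.

\begin{lemma}\label{lem:rare}
Let $0<q<2\zeta$. For $n\ge n'\ge n_2$,
\[
\E\big[W(Y_n)^{-q};\ Y_{n'},\dots,Y_{n-1}\notin\mathcal L\ \big|\ D_{n'}\big]\le C+Ce^{-c(n-n')}H_{n'}^{-q}.
\]
\end{lemma}

\begin{proof}
The event is contained in $\{H_{n'},\dots,H_{n-1}\ge\rho\ell\}$. Whenever $H_j\ge\rho\ell$, we have $\E[H_{j+n_0}^{-q}\mid D_j]\le\frac12H_j^{-q}+C$. This is Lemma~\ref{lem:drift} if $H_j\le y_0$, and it follows from the bounded ratio of heights otherwise. Iterate this inequality. The last incomplete block costs a constant factor.
\end{proof}

These two lemmas use only Eq.~\eqref{eq:close}. They remain true if the field is switched on at an intermediate step.

\subsection{Entering and leaving the noise layer}

\begin{lemma}\label{lem:steer}
Let $\lambda<\lambda_2$, $n\ge n_2$ and $H_n\le\rho\ell^3$. Each of the following happens within $O(\log\ell)$ further steps with conditional probability at least $\ell^{-C}$.
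\begin{enumerate}
\item[(i)] The whole curve satisfies $|w|\le C\eta$. If $F=N^{-f}$ with $f<1/2$, it also satisfies $y\le-cF$.
\item[(ii)] The height reaches $\rho\ell^3$, provided that $F=0$ and $\lambda>\lambda_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:drift}(ii) with some $q>2\zeta$. In each block of $n_0$ steps, require that $|\omega_j|\le1$ and that the chain select a piece with $\psi_{n_0}\le-1$. This has probability at least $c$ per block. It replaces $|y|$ by at most $e^{-1}|y|+C\eta$ on the whole curve. After $O(\log\ell)$ blocks, $|y|\le C\eta$. Initially $|w|\le C\rho\ell^3$ by Eq.~\eqref{eq:flat}, so Eq.~\eqref{eq:yw} also gives $|w|\le C\eta$ after $O(\log\ell)$ blocks.

The field adds $-F\langle\sech^2h\rangle+O(F^2)$ to $\dot y$. Its other effects, the noise and the unequal proportions change $y$ by $O(\eps+F|y|+F^2)$ per step. If $f<1/2$, each of the steps above therefore satisfies $y(\Psi_jz)\le e^{\psi(z)}y(z)-cF$. After $j$ blocks, $y\le Ce^{-j}\rho\ell^3-cF$. This proves (i).

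For (ii), first carry out (i). Then require one noise vector to be bounded with a large positive first component. With probability at least $c$, this gives $y\ge C'\eps$ on the whole curve, for any prescribed $C'$. Now use Lemma~\ref{lem:drift}(ii) with $q=-1$, again requiring $|\omega_j|\le1$. Each block replaces $y$ by at least $ey-C\eps\ge2y$, so $O(\log\ell)$ blocks suffice.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $\lambda<\lambda_2$ and $q>2\zeta$. From any $Y_0\in U$, the event in Lemma~\ref{lem:steer}(i) occurs within $L$ steps with probability at least $\eta^{q+o(1)}$.
\end{lemma}

\begin{proof}
Take $n_0,y_0$ from Lemma~\ref{lem:drift}. For all values of the noise, $D_{n_2}$ has a descendant of height at most $y_0/2$ within a bounded number of steps. Otherwise the compactness property would give an arc in $\Omega$, tangent to $E^u$, all of whose images have $|y|\ge y_0/2$. This contradicts (H3). The descendant is selected with probability at least $c$.

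From that step on, let $H^{(j)}$ be the height after $j$ blocks. Put
\[
I_j=\big((H^{(j)})^{-q}-y_0^{-q}\big)_+,\qquad j_*=\min\{j:H^{(j)}<\rho\ell\}.
\]
For $j<j_*$, the conditional expectation of $I_{j+1}$ is at least $2I_j$. This follows from Lemma~\ref{lem:drift} if $H^{(j)}\le y_0$, and otherwise $I_j=0$. Thus $2^{-j}I_j$, stopped at $j_*$, is a submartingale. Since $I_0\ge c$ and $I_j\le\rho^{-q}$,
\[
c\le\rho^{-q}\big(\Pp(j_*\le J)+2^{-J}\big).
\]
Taking $J$ to be a large multiple of $\ell$ gives $\Pp(j_*\le J)\ge c\rho^q/2$. Now apply Lemma~\ref{lem:steer}(i).
\end{proof}

\section{Master Equation}\label{sec:me}

We now compare the spin system with Eq.~\eqref{eq:Y}. The coordinate $z_k$ jumps by $\pm2/N_k$ at rate
\[
\tfrac14N_k(1\mp z_k)(1\pm\tanh h_k^N)+O(1),
\]
where $h^N_k$ is the field with the actual proportions and with $F$. The term $O(1)$ accounts for the excluded self-interaction. The exponential martingale inequality and Gronwall's lemma \cite{darling} give, for every fixed $\tau$ and every initial state,
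\begin{equation}\label{eq:conc}
\Pp_z\Big(\sup_{t\le\tau}|Z_t-\varphi_N^t(z)|>\eps x\Big)\le Ce^{-cx^2}.
\end{equation}

An additive error $N^{-c}$ in the comparison would be larger than the probabilities we need. We therefore prove a local limit theorem with a relative error. Let $Q\subset(-1,1)^K$ be a closed cube, large enough that the vector field points strictly inward on its boundary. Let $v_N=\prod_k(2/N_k)$ be the volume of a lattice cell, and let $\mathcal N_\Gamma$ be the centered Gaussian density with covariance $\Gamma$. The lemma holds for all $A$ and $\lambda$.

\begin{lemma}\label{lem:llt}
There are positive definite matrices $\Gamma_N(z)$, bounded in $C^2(Q)$ and with bounded inverses, such that uniformly over lattice points $z\in Q$ and $z'$,
\[
\Pp_z(Z_\tau=z')=\big(1+O(N^{-1/10})\big)\,v_N\,\mathcal N_{\eps^2\Gamma_N(z)}\big(z'-\Phi_N(z)\big)+O(N^{-\infty}).
\]
\end{lemma}

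\begin{proof}
Let $\mathcal G$ be the generator of $Z$. Let $\eps^2\mathcal D(x)$ be the covariance rate of its jumps, computed without the $O(1)$ term. Near $Q$, the matrix $\mathcal D$ is smooth, diagonal and uniformly positive. Put $\bar z_t=\varphi_N^t(z)$ and
\[
\Gamma_t=\int_t^\tau D\varphi_N^{\tau-s}(\bar z_s)\,\mathcal D(\bar z_s)\,D\varphi_N^{\tau-s}(\bar z_s)^\top ds,\qquad
\mathcal H(t,x)=\mathcal N_{\eps^2\Gamma_t}\big(z'-\varphi_N^{\tau-t}(x)\big).
\]
The matrix $\Gamma_t$ is comparable to $(\tau-t)I$. We set $\Gamma_N(z)=\Gamma_0$ and $\Delta=N^{-3/4}$.

Suppose $t\le\tau-\Delta$ and $|x-\bar z_t|\le\eps\ell$. Up to $O(N^{-\infty})$, the $j$-th derivatives of the Gaussian, for $j\le3$, are bounded by $C(\ell/\eps\sqrt{\tau-t})^j$ times its value. This remains true after a displacement $O(1/N)$. Expand $(\partial_t+\mathcal G)\mathcal H$ by Taylor's formula. The drift cancels the time derivative of the flow. The diffusion term cancels the time derivative of the covariance, up to three errors:
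\begin{itemize}
\item the second derivative of the Gaussian times $O(\eps^3\ell)$, from replacing $x$ by $\bar z_t$;
\item its first derivative times $O(\eps^2)$, from $D^2\varphi_N$ and the self-interaction;
\item its derivatives up to third order times $O(\eps^4)$, from the Taylor remainder.
\end{itemize}
Hence
\[
|(\partial_t+\mathcal G)\mathcal H|\le C\eps\ell^3(\tau-t)^{-3/2}\,\mathcal H+O(N^{-\infty}).
\]
By Eq.~\eqref{eq:conc}, the process leaves the tube $|x-\bar z_t|\le\eps\ell$ with probability $O(N^{-\infty})$, and all the terms are bounded by powers of $N$. Dynkin's formula and Gronwall's lemma give
\begin{equation}\label{eq:dynkin}
\E_z\mathcal H(\tau-\Delta,Z_{\tau-\Delta})=\big(1+O(\ell^3N^{-1/8})\big)\mathcal H(0,z)+O(N^{-\infty}).
\end{equation}

For the remaining time $\Delta$, start at a point $x$ of the tube and freeze the rates. Up to probability $O(N^{-\infty})$, both the true and the frozen process make at most $CN^{1/4}$ jumps. On such paths the rates have relative variation $O(N^{-3/4})$, so the likelihood ratio is $1+O(N^{-1/2})$. The frozen increments are independent differences of Poisson variables with means of order $N^{1/4}$. By Stirling's formula, their probabilities are Gaussian with relative error $O(\ell^3N^{-1/8})$ and additive error $O(N^{-\infty})$. The mean position is $\varphi_N^\Delta(x)+O(\Delta^2)$, and the covariance is $\eps^2\Gamma_{\tau-\Delta}$ up to a relative error $O(\eps\ell)$. Therefore
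\[
\Pp_x(Z_\Delta=z')=\big(1+O(\ell^3N^{-1/8})\big)v_N\mathcal H(\tau-\Delta,x)+O(N^{-\infty}).
\]
Together with Eq.~\eqref{eq:dynkin}, this proves the lemma.
\end{proof}

Take $Q$ to contain $U$. Let $S_N$ be the Cholesky factor of $\Gamma_N$ in linear coordinates whose first entry is $y$. It has the properties used in Sect.~\ref{sec:crit}.

Let $X_n$ be $Z_{n\tau}$ plus an independent uniform vector in a lattice cell. This is a Markov chain within $O(1/N)$ of $Z_{n\tau}$. By Lemma~\ref{lem:llt}, its transition density agrees with that of $Y$ up to a factor $1+O(N^{-1/10})$ and an additive error $O(N^{-\infty})$. Multiplying these densities, we obtain
\begin{equation}\label{eq:compare}
\E_z\mathcal F(X_0,\dots,X_{3L})=(1+o(1))\,\E_z\mathcal F(Y_0,\dots,Y_{3L})+O(N^{-\infty}),
\end{equation}
uniformly in $z\in U$ and in functions $\mathcal F\ge0$ bounded by a fixed power of $N$.

\section{Glauber Dynamics}\label{sec:glauber}

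The next three subsections prove Theorem~\ref{thm:general}. By Eq.~\eqref{eq:conc}, with probability $1-e^{-cN}$ the process reaches a compact subset of $\operatorname{int}U$ in bounded time, with $y\ge c$ throughout. It then stays in $U$ for a time $e^{cN}$. We restart the clock at this bounded time.

\subsection{Lifetime of the memory}

\emph{Lower bound.} Let $0<q<2\zeta$, and define the events
\[
\mathcal E_n=\{X_{n-L},\dots,X_{n-1}\notin\mathcal L\}.
\]
Apply the Markov property at step $n-L$, then Eq.~\eqref{eq:compare} and Lemma~\ref{lem:rare}. Since $e^{-cL}\rho^{-q}\to0$, for $L\le n\le e^{cN}$ we obtain
\begin{equation}\label{eq:key}
\E[W(X_n)^{-q};\mathcal E_n]\le C,\qquad \Pp(\mathcal E_n\setminus\mathcal E_{n+1})\le C(\rho\ell^2)^q=\eta^{q+o(1)}.
\end{equation}

We still have to check the first window, with $F=0$. Put $\gamma=\bar a/\chi<1$. By Eqs.~\eqref{eq:yw} and \eqref{eq:close}, during the first $n_1$ steps
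\[
y\ge ce^{-\bar a\tau n_1}-n_1\rho\ge\eps^{\gamma+o(1)}.
\]
We can thus use Lemma~\ref{lem:rare} from step $n_2=n_1$. It bounds the probability of a visit to $\mathcal L$ in the first $L$ steps by $C(\rho\ell^2)^q(L+\eps^{-q\gamma-o(1)})=o(1)$.

A union bound in Eq.~\eqref{eq:key} now shows that, for every $\delta>0$, the layer is avoided for $N^{q/2-\delta}$ steps with probability tending to one. By Eq.~\eqref{eq:conc}, a step that starts outside $\mathcal L$ contains a zero of $M$ or a change of its sign with probability $O(N^{-\infty})$. Letting $q\uparrow2\zeta$ gives the lower bound in (a), including the case $\zeta=\infty$. For $\zeta=0$ it suffices that $\Pp(T_N\ge1)\to1$.

\emph{Upper bound.} Let $\lambda<\lambda_2$ and $q>2\zeta$. By Lemma~\ref{lem:descent} and Eq.~\eqref{eq:compare}, from any point of $U$ the chain reaches $|w|\le C\eps$ within $L$ steps with probability at least $\eps^{q+o(1)}$. By Lemma~\ref{lem:llt}, one more step makes $M$ negative with probability at least $c$. Repeating this trial gives $\Pp(T_N\le N^{q/2+\delta})\to1$. Let $q\downarrow2\zeta$.

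\emph{Retrieval phase.} If $\lambda>\lambda_2$, then $a$ has positive average for every invariant measure on $\Lambda$. Hence $\int_0^{n_0\tau}a\circ\varphi^t\,dt\ge2$ on $\Lambda$ for some $n_0$. After shrinking $U$, the map $\Phi^{n_0}$ at least doubles $y$ on $U\cap\{0<y\le y_0\}$, for some $y_0>0$. So for small $y_1>0$ it maps $U\cap\{y\ge y_1\}$ into its interior. By Eq.~\eqref{eq:conc}, the probability of leaving this set or reaching $M\le0$ in one block is at most $e^{-cN}$. This completes the proof of (a).

\subsection{External drive}

Align the time steps with the time at which the field is switched on. Until then the undriven estimates apply, and the undriven layer is avoided with probability $1-o(1)$. By the moment bound in Eq.~\eqref{eq:key}, the probability that $|y|\le F\ell^4$ at one of the last $L$ steps before the switch is at most $CL(F\ell^4)^q+o(1)=o(1)$. Thus $\mathcal E_n$, now defined with $\eta=F$, holds at the switch with probability $1-o(1)$. Applying Eq.~\eqref{eq:key} with $\eta=F$ gives $T_N\ge F^{-2\zeta+o(1)}$.

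Conversely, let $q>2\zeta$ and $f<1/2$. By Lemma~\ref{lem:descent} and Eq.~\eqref{eq:compare}, each window of $L$ steps contains a time with $M\le-cF+O(\eps)<0$ with conditional probability at least $F^{q+o(1)}$. For $f=1/2$ we add one step and use Lemma~\ref{lem:llt} as before. Repeating the trial proves (b).

\subsection{Autocorrelation}

\emph{Persistence.} The time $t$ may now be much longer than the lifetime. We claim that, from any point of $U$, some $\mathcal E_k$ with $L\le k\le3L$ occurs with probability at least $\ell^{-C}$. By Lemma~\ref{lem:steer}(ii), with such a probability the height is at least $\rho\ell^3$ at some step between $n_2$ and $O(\ell)$. By Lemma~\ref{lem:rare}, the layer is then visited in the next $L$ steps with probability at most
\[
C(\rho\ell^2)^q\big(L+(\rho\ell^3)^{-q}\big)=o(1),\qquad 0<q<2\zeta .
\]
Eq.~\eqref{eq:compare} gives the claim.

It follows that, with probability $1-o(1)$, some $\mathcal E_k$ occurs in the last $N^{\delta/2}$ steps before time $t$. Take $q$ close to $2\zeta$ in Eq.~\eqref{eq:key}. With probability $1-o(1)$, these events then continue to hold up to time $t+N^{\zeta-\delta}$, so $M$ keeps its sign. The moment bound in Eq.~\eqref{eq:key} shows that $|M(t)|$ and $|M(t+s)|$ both exceed a small constant with probability at least $1/2$. Hence $C_N(t,s)\ge c$.

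\emph{Decay.} For balanced patterns, exchanging $z_{(+,\xi)}$ and $z_{(-,\xi)}$ for all $\xi$ is a symmetry of the chain $Z$. It reverses $w$ and $M$. If $|w(z)|\le C\eps$, then $\Phi_N(z)$ is within $O(\eps)$ of a point fixed by this symmetry. By Lemma~\ref{lem:llt}, the law of $Z_\tau$ dominates $c$ times the uniform law on the lattice points within $\eps$ of that point. This uniform law is symmetric.

At each such step, toss a coin with success probability $c$ to decide whether the next state is drawn from this uniform law. Let $T'$ be the time of the first state so drawn. Given $T'$, the law of the process is symmetric at all later times. Therefore $|\E_zM(s)|\le\Pp_z(T'>s)$. By Lemma~\ref{lem:descent} and Eq.~\eqref{eq:compare}, the right side tends to zero uniformly for $z\in U$ and $s\ge N^{\zeta+\delta}$. The Markov property at time $t$ gives $C_N(t,s)\to0$. This proves (c) and Theorem~\ref{thm:general}. \qed

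\subsection{Starting from the stored pattern}

\begin{lemma}\label{lem:saddle}
Let $F=0$, and let $z_*$ be a hyperbolic fixed point of Eq.~\eqref{eq:z} with an unstable direction. From any point of a small ball around $z_*$, the chain $X_n$ leaves the ball within $L$ steps with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $d_u(z)$ be the size of the unstable component of $z$, measured from the local stable manifold in an adapted norm. It is Lipschitz, and $d_u(\Phi z)\ge(1+2c)d_u(z)$ in the ball. By Lemma~\ref{lem:llt}, for any $C'$ one step gives $d_u\ge C'\eps$, or leaves the ball, with probability bounded below. If $C'$ is large, Eq.~\eqref{eq:conc} shows that with probability at least $1/2$ the quantity $d_u$ then grows by a factor $1+c$ at every step until exit. So exit occurs within $O(\ell)$ steps with probability bounded below. Repeat this trial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
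Take the networks of Proposition~\ref{prop:exist}. The state $\sigma=\xi^0$ has $(m,y)=(0,1)$. With probability tending to one, the process comes within any prescribed distance of the saddle in bounded time. By Lemma~\ref{lem:saddle}, it leaves a small ball around the saddle within $L$ further steps. Inside the ball, its distance from the unstable manifold contracts, up to errors $o(1)$. Thus by time $O(\ell^2)$ it has reached a fixed compact subset of the basin of $\Omega$ or of its mirror image, with $y\ge c$ throughout. Both sets have the same function $\Pi$, because $g$ is even. Apply Theorem~\ref{thm:general} from this time. A shift of the clock by $O(\ell^2)$ does not affect (a)--(c).
\end{proof}

\subsection{Reciprocal networks}

\begin{proof}[Proof of Theorem~\ref{thm:recip}]
We first show that all fixed points are hyperbolic for almost all parameters. We may assume that $A$ is invertible and $\lambda\ne1$. In the variables $k_0=\lambda y$ and $\mathbf k=Am$, the fixed points solve
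\[
(k_0/\lambda,\ A^{-1}\mathbf k)=\big\langle(\xi^0,\xi)\tanh(\xi^0k_0+\xi\cdot\mathbf k)\big\rangle .
\]
There are three cases.
\begin{itemize}
\item If $y\ne0$ and $m\ne0$, the left side is a submersion in $1/\lambda$ and the symmetric matrix $A^{-1}$. By Sard's theorem, these solutions are nondegenerate for almost all parameters.
\item If $y=0$ and $m\ne0$, the Jacobian is block diagonal. The same argument applies to the $m$-block. The remaining entry $\lambda g(m)-1$ then vanishes for only countably many $\lambda$.
\item If $m=0$, the $y$-block is nonzero, and the $m$-block $(1-y^2)A-I$ is invertible for almost every $A$.
\end{itemize}
The Jacobian of Eq.~\eqref{eq:mf} is $-I$ plus the product of a positive definite matrix and a symmetric matrix, so its spectrum is real. The fixed points are therefore hyperbolic, and by compactness there are finitely many.

The free energy $\mathcal F=-\frac12(\lambda y^2+m\cdot Am)+\langle\int_0^z\artanh\rangle$ satisfies
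\[
\dot{\mathcal F}=-\big\langle(z-\tanh h)(\artanh z-h)\big\rangle,
\]
which is negative away from the fixed points. Surround the fixed points by balls so small that one step of $\Phi$ cannot lead from one ball to the vicinity of another. The following statements hold with probability $1-o(1)$. The process enters $Q$ in bounded time. During the next $\ell^3$ steps, the noise raises $\mathcal F$ by $o(1)$ in total, by Eq.~\eqref{eq:conc}. Each step that starts outside the balls lowers $\mathcal F$ by at least $c$, so there are boundedly many such steps. By Lemma~\ref{lem:saddle}, the chain therefore enters the ball of a stable fixed point $z_*$ within $\ell^3$ steps. It then stays near $z_*$ for a time $e^{cN}$.

If $y(z_*)\ne0$, the sign of $M$ is constant during this time. So either $T_N=O(\ell^3)$ or $T_N\ge e^{cN}$. If $y(z_*)=0$, contraction and Eq.~\eqref{eq:conc} give $|X_n-z_*|\le C\eps$ with probability at least $1/2$ after $O(\ell)$ steps. By Lemma~\ref{lem:llt}, one more step makes $M$ negative with probability at least $c$. Repeating this trial gives $T_N=O(\ell^3)$ with probability $1-o(1)$.
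\end{proof}

\section{Conclusions}\label{sec:concl}

The exponents $1/2$ and $1/3$ of Ref.~\cite{xue} do not belong to a discrete list. For each matrix $A$ in an open set, varying one Hebbian weight produces every positive dynamical exponent, according to Eq.~\eqref{eq:zeta}. In this phase a memory outlives any prescribed power of $N$ if $\lambda$ is close enough to $\lambda_2$. It can nevertheless be reversed in polynomial time by a field that vanishes as $N\to\infty$. Reciprocal networks with finitely many patterns have no such phase.

The width of the phase is set by the difference between the typical and the lowest average gain of the stored program. For a fixed point or a limit cycle these averages coincide. The mechanism is therefore not available with the attractors of the two-memory model.

Several questions remain. We determine the exponents, but not the scaling function of the autocorrelation. We assume that Eq.~\eqref{eq:J} has no cross terms between $\xi^0$ and the other patterns, since such terms can act on the memory as an external field. Our examples have large entries in $A$, small overlaps and a narrow interval $(\lambda_1,\lambda_2)$, and we have not tried to minimize $p$. Theorem~\ref{thm:general} has no such smallness assumptions, but it does require uniformly hyperbolic chaos. It would be interesting to test Eq.~\eqref{eq:zeta} on the four-pattern chaotic network of Ref.~\cite{aguilera}, which is not known to be hyperbolic.

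\end{document}
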